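# Partially Observable Markov Decision Processes: Reading the Observability Order from a Single Frontier

Claude

*Autonomous unpublished manuscript*

A more informative observation matrix gives a partially observable Markov decision process a dominating continuation-value frontier. This paper asks whether the converse can hold for one fixed finite process, so that its frontier alone decides, for any two sensors, whether one is more informative than the other. The sensors read a label of the state that takes $n\ge 3$ values. We show that such a process exists if and only if the horizon is infinite and at most one label is carried by a single state. The smallest one therefore has exactly $2n-1$ states. It can be built with $8n-1$ actions and rational transitions and rewards, and only one line segment of initial beliefs has to be examined. With $O(n)$ states, the sensors of all actions can be tested at once. The impossibility results come from the extreme rays of a cone of convex functions.

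*Subject classifications:* dynamic programming: Markov, infinite horizon; decision analysis: value of information; mathematics: convexity.

## 1. Introduction and Literature Review

Zhang (2010) describes a partially observable Markov decision process (POMDP) by its continuation-value frontier, which solves the problem for all initial beliefs at once. His Theorem 6 states that making the observation matrices more informative, in the sense of Blackwell (1953), moves the frontier outward. Each underlying Markov decision process (MDP) thus defines an order-preserving map from sensors to frontiers.

We ask whether this map can also reflect the order. Is there a single finite MDP whose frontier under one sensor dominates its frontier under another only when the first sensor is more informative? Blackwell's converse requires a comparison in every decision problem. A frontier supplies only a finite-dimensional family of comparisons, one for each initial belief. For two hypotheses this is classically known to be enough.

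We answer the question for every larger number of hypotheses. Let the sensor read a label of the state with $n\ge3$ values. If every state has its own label, no MDP has the converse property. Over a finite horizon no finite MDP has it, however many states share a label. Over an infinite horizon, duplicating all but one of the $n$ states is enough, and nothing less will do. In particular, one hidden bit suffices. The resulting value function, restricted to a fixed segment of beliefs, orders sensors for $n$ hypotheses exactly as the receiver operating characteristic does for two.

The closest earlier work is the comparison of experiments. Blackwell (1953) proves the equivalence between garbling and superiority in all decision problems, and shows that two-action problems suffice for two hypotheses. They do not suffice for three (see Torgersen 1991, Bertschinger and Rauh 2014). Results on problems with boundedly many actions do not cover a finite-horizon POMDP, because repeated sensing generates more policies as the number of signals grows. White (1979) uses informativeness in partially observed control. Greenshtein (1996) and Renou and Venel (2024) compare experiments in dynamic problems, and Yang and Yang (2026) characterize orders that admit a Blackwell-type equivalence. These converses quantify over classes of decision problems. Recent studies of POMDP value sets (Anderson and Montúfar 2026, Main and Randour 2026) address their geometry for a given sensor. We know of no earlier converse for one fixed finite process with $n\ge3$.

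Several of our tools are borrowed. Storing digits in a probability goes back to Rabin (1963), and the embedding of signed matrices in stochastic ones is due to Turakainen (1969). Madani et al. (2003) use probabilistic automata to prove undecidability results for POMDPs. We enforce the correct reading of digits by the quadratic score of Brier (1950). A convex body containing all lower-dimensional ones as sections appears in Grzaślewicz (1981). The negative results use the indecomposability argument of Shephard (1963) and Johansen (1974), and a count for Minkowski sums in the spirit of Gritzmann and Sturmfels (1993).

Section 2 states the main result. Section 3 gives the construction, §4 the two obstructions, and §5 the case of strictly positive sensors. Section 6 concludes. All proofs are in the appendix.

## 2. Model Description and Main Result

Vectors are columns, $e$ is the vector of ones, $e_i$ is a unit vector, and $\|\cdot\|$ is the $\ell_1$ norm. A POMDP has a finite state set $X$, a finite action set $A$, transition matrices $P^a$, reward vectors $g^a$, observation matrices $R^a$, a discount factor $\beta\in(0,1)$, and a horizon $T\le\infty$. If $T<\infty$, it also has a terminal reward vector. The diagonal matrix formed from column $\theta$ of $R^a$ is $R^a(\theta)$.

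Let $U_t$ be the compact set of feasible continuation-value vectors at time $t$, and put $V_t(b)=\max_{u\in U_t}b'u$ for $b\in\mathbb R^X_+$. Then

$$V_t(b)=\max_{a\in A}\Big\{b'g^a+\beta\sum_\theta V_{t+1}\big(R^a(\theta)(P^a)'b\big)\Big\}.\tag{1}$$

The time index is dropped when $T=\infty$. One frontier *dominates* another if it does so in every nonnegative direction, that is, if its value function is everywhere at least as large.

A *sensor* $R$ is a stochastic matrix with $n$ rows and finitely many columns $r_\theta$. We write $R\succeq\tilde R$ if $\tilde R=RZ$ for some stochastic matrix $Z$. A *menu function* $f$ is a maximum of finitely many linear functions on $\mathbb R^n$. Blackwell's (1953) theorem states that

$$R\succeq\tilde R\iff\sum_\theta f(r_\theta)\ge\sum_\theta f(\tilde r_\theta)\ \text{ for every menu function }f.\tag{2}$$

Adding a linear function to $f$ does not affect this comparison, because the columns of a sensor sum to $e$.

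**Definition 1.** A *testbed* consists of a finite MDP, a labeling $\ell$ of $X$ onto $\{1,\dots,n\}$, a set of *sensing* actions, and a fixed observation matrix for each other action. A sensor $R$ turns it into a POMDP: a sensing action that leads to state $s$ produces signal $\theta$ with probability $r_{\ell(s)\theta}$. Its value functions are denoted by $V_t^R$. A label is *single* if exactly one state carries it.

If $R\succeq\tilde R$, then $V^R_t\ge V^{\tilde R}_t$ for all $t$ (Zhang 2010, Theorem 6).

**Definition 2.** A testbed is *complete* for a class of sensors if, for all $R,\tilde R$ in the class, $V^R_t\ge V_t^{\tilde R}$ for all $t$ implies $R\succeq\tilde R$. When no class is named, all sensors are meant.

**Example 1.** Let $n=|X|=T=2$. The state never changes, each of two sensing actions guesses it, and a correct guess earns one unit. With zero terminal reward,

$$V_1^R(b)=\max(b_1,b_2)+\beta\sum_\theta\max(b_1r_{1\theta},b_2r_{2\theta}).$$

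Blackwell's result for two hypotheses says that this testbed is complete.

**Theorem 1.** *Fix $n\ge3$, $\beta\in(0,1)$, a horizon $T$, and a labeling of a finite set $X$. A complete testbed with these data exists if and only if $T=\infty$ and at most one label is single. In particular, the least number of states of a complete testbed is $2n-1$.*

This theorem is the combination of Theorems 2, 4, and 5 below.

## 3. A Complete Testbed Over an Infinite Horizon

When two states share a label, a signal does not change the ratio of their probabilities. We write a decision problem in the digits of this ratio. After the signal, the rewards induce the decision maker to read the digits correctly, and her only remaining freedom is to choose one option of the encoded problem.

### 3.1. A Control Problem That Contains Every Menu

Fix $k$ with $2\le k\le n-1$. It will be the number of duplicated labels. For $x\in\mathbb R^n$ define

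$$y(x)=x_1+\dots+x_k,\qquad z(x)=x_{k+1}+\dots+x_n,$$

$$w(x)=(x_1,\dots,x_{k-1},-x_{k+1},\dots,-x_n)\in\mathbb R^{n-1}.$$

The pair $(y,w)$ is a linear coordinate system on $\mathbb R^n$.

We use an alphabet of $d=4n-2$ letters. They are PAY, OFFER, and SCALE$(\sigma,i,\alpha)$ for $\sigma=\pm1$, $1\le i\le n-1$, and $\alpha\in\{2,1/3\}$. Number them $0,\dots,d-1$, with PAY equal to $0$.

The *register problem* is a deterministic control problem with state $\xi=(y,q,w)\in\mathbb R^{n+1}$ and $2d+1$ moves.

1. For each sign $\sigma$ and letter $j$, move $(\sigma,j)$ earns the *score* $\sigma\big(2jq+(d^2-j^2)y\big)$. It keeps $y$ and replaces $q$ by $4d(q-jy)$. It keeps $w$, with two exceptions:
   - If $j=\mathrm{SCALE}(\sigma,i,\alpha)$ with the same $\sigma$, it multiplies $w_i$ by $\alpha$.
   - If $(\sigma,j)=(-1,\mathrm{PAY})$, it earns an additional *bonus* $e'w/40$ and then sets $w=0$.
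2. Move ACCEPT earns the score of $(+1,\mathrm{OFFER})$. With $j=\mathrm{OFFER}$, it replaces $(y,q,w)$ by $(-y,\,-4d(q-jy),\,w+ye_1)$.

Each move $a$ thus has a linear reward $c_a$ and a linear update $F_a$. Fix a discount factor $0<\rho\le1/(128d^5)$, and let $\Phi(\xi)$ be the supremum of $\sum_{t\ge0}\rho^tc_{a_t}(\xi_t)$ over move sequences starting from $\xi_0=\xi$. Put

$$\xi(x,p)=\big(y(x),\,p\,y(x),\,w(x)\big).$$

For $L\ge1$, let $\mathcal D_L$ consist of the vectors $x\ge0$ with $z(x)\le Ly(x)$, together with the nonnegative multiples of $e_{k+1},\dots,e_n$.

**Lemma 1.** *For every menu function $f$, $L\ge1$, and $\varepsilon>0$, there are $p\in[0,d]$, $\lambda>0$, and a linear function $\psi$ such that*

$$\big|\Phi(\xi(x,p))-\psi(x)-\lambda f(x)\big|\le\lambda\varepsilon\|x\|\qquad\text{for all }x\in\mathcal D_L.$$

The sign of $y$ records whether an offer has been accepted. Correct play earns the same scores under both signs, so the choice among offers is made by the bonuses alone. Discounting would favor early offers, and the SCALE letters compensate for it.

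### 3.2. Embedding in a POMDP

Suppose that labels $1,\dots,k$ are not single, so that $|X|\ge n+2$. Choose two states $i^0,i^1$ with label $i$ for each $i\le k$, and one state $i^0$ with label $i$ for each $i>k$.

Choose a strictly positive belief $b^*$ with $b^*(1^1)>1-1/(8n)$. Choose an injective linear map $E:\mathbb R^{n+1}\to\{v\in\mathbb R^X:e'v=0\}$, and a linear map $D$ with $DE=I$ and $Db^*=0$. For a linear map $G:\mathbb R^X\to\mathbb R^{n+1}$, define $P[G]$ by

$$P[G]'b=(e'b)\,b^*+\gamma EGb,\qquad\text{so that}\quad DP[G]'b=\gamma Gb.\tag{3}$$

Take $\gamma>0$ so small that $\rho=\beta\gamma\le1/(128d^5)$ and that, for each of the finitely many maps $G$ below, every row of $P[G]$ is a probability vector with mass at least $1-1/(8n)$ on $1^1$. The actions are as follows, where $K_1$ and $K_2$ are large constants.

1. Each move $a$ gives a *work action*, with transition matrix $P[F_aD]$ and reward $c_a(Db)$ at belief $b$.
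2. LOAD has reward $K_1\big(e'b-2b(1^1)\big)$ and transition matrix $P[G_0]$. Writing $x_i$ for the mass of $b$ on label $i$,
$$G_0b=\Big(y(x),\ 16d\sum_{i\le k}b(i^1)-3d\,y(x),\ w(x)\Big).$$
3. LOOK has reward $K_2\big(4n[b(2^1)-b(2^0)]-e'b\big)$. It fixes each $i^0$. It keeps $i^1$ with probability $1/4$ and otherwise sends it to $i^0$. It sends any other state to $n^0$.

LOOK is the only sensing action, and the others give no information. There are $2d+3=8n-1$ actions, and all transitions and rewards can be chosen rational.

For $p\in[0,d]$ put $\chi=3/4+p/(4d)$. Let the belief $\pi_p$ have mass $\chi/n$ on $i^1$ and $(1-\chi)/n$ on $i^0$ for $i\le k$, and mass $1/n$ on $i^0$ for $i>k$. These beliefs form a line segment.

**Lemma 2.** *Let $T=\infty$. For suitable $K_1$ and $K_2$, every sensor $R$ satisfies*

$$V^R(\pi_p)=C(p)+\frac{\beta\rho}{n}\sum_\theta\Phi\big(\xi(r_\theta,p)\big),\qquad p\in[0,d],\tag{4}$$

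*where $C(p)$ does not depend on $R$.*

**Theorem 2.** *Suppose that $n\ge3$ and at most one label is single. Number the labels so that $1,\dots,n-1$ are not single, and take $k=n-1$. Then $R\succeq\tilde R$ if and only if $V^R(\pi_p)\ge V^{\tilde R}(\pi_p)$ for all $p\in[0,d]$.*

Zhang's order allows a different observation matrix for each action. A larger process tests all of them together.

**Theorem 3.** *For $n\ge3$ and $\beta\in(0,1)$, there is a labeled infinite-horizon MDP with $19n-5$ states and $8n-3$ actions that has the following property. For any two families of sensors $\{R^a\}$ and $\{\tilde R^a\}$ reading the label, the first frontier dominates the second if and only if $R^a\succeq\tilde R^a$ for every action $a$.*

## 4. Obstructions to Completeness

### 4.1. A Cone of Convex Functions

Let $S$ be a finite set of probability vectors in $\mathbb R^n$ that contains $e_1,\dots,e_n$. For a function $f$, write $\hat f(x)=f(x)-\sum_ix_if(e_i)$, and call $(\hat f(v))_{v\in S}$ the *trace* of $f$. Let $\mathcal C(S)$ be the set of traces of menu functions. It lies in the nonpositive orthant. It is a polyhedral cone, because it is a linear image of

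$$\{(u_v)_{v\in S}:u_v'v\ge u_{\bar v}'v\text{ for all }v,\bar v\in S\}.$$

Fix an invertible stochastic $n\times n$ matrix $J$ and weights $\omega_v>0$ with $\sum_v\omega_vv=e$. Such weights exist because $S$ contains the unit vectors. Let $\tilde R$ be the sensor with columns $\omega_vJv$. For $b\in\mathbb R_+^X$, write $(b*x)(s)=b(s)x_{\ell(s)}$. The *test functions* of a testbed are

$$f_{t,b}(x)=V^{\tilde R}_t(b*Jx).$$

Their traces lie in $\mathcal C(S)$, as one sees by selecting a maximizing continuation-value vector for each $v\in S$.

**Lemma 3.** *Suppose that the testbed is complete for the sensors whose columns are positive multiples of the vectors $Jv$, $v\in S$. Then the traces of the test functions generate $\mathcal C(S)$ as a closed convex cone. Moreover, every vector on an extreme ray of $\mathcal C(S)$ is a limit of positive multiples of such traces.*

To find extreme rays, let $\Delta$ be the triangle with vertices $e_1,e_2,e_3$. A menu function of $(x_1,x_2,x_3)$ divides $\Delta$ into *cells*, the maximal polygons on which it is affine.

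**Definition 3.** Such a function is *rigid* if it has at least two cells, each vertex interior to $\Delta$ belongs to exactly three cells, and the interior edges are connected through interior vertices. A set $S\subset\Delta\cup\{e_4,\dots,e_n\}$ *resolves* the function if it contains the vertices and an interior point of every cell.

**Lemma 4.** *If $S$ resolves a rigid function, then the trace of that function spans an extreme ray of $\mathcal C(S)$.*

### 4.2. Finite Horizons

For a fixed state space and a fixed finite horizon, the Minkowski sums in value iteration have polynomially many vertices in the number of signals. The cone $\mathcal C(S)$ can have superpolynomially many extreme rays.

**Theorem 4.** *If $n\ge3$ and $T<\infty$, no testbed is complete, even for sensors with strictly positive entries.*

### 4.3. Single Labels

If two labels are single, then on the edge joining them all test functions are rescalings of one function. This cannot accommodate all the extreme rays.

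**Theorem 5.** *If $n\ge3$, $T=\infty$, and two labels are single, then the testbed is not complete.*

Taking $\ell$ to be the identity, Theorems 4 and 5 show that no MDP with at least three states satisfies the converse of Zhang's theorem for unrestricted observation matrices.

## 5. Sensors with Positive Entries

Theorem 5 relies on signals that rule out some labels. Without such signals, fewer states are needed.

**Theorem 6.** *Let $n\ge3$.*

1. *For every $\beta\in(0,1)$, some infinite-horizon testbed with $n+2$ states is complete for strictly positive sensors.*
2. *There is a compact convex set $U\subset\mathbb R^n$ such that, for strictly positive sensors, $\bigoplus_\theta R(\theta)U$ dominates $\bigoplus_\theta\tilde R(\theta)U$ if and only if $R\succeq\tilde R$.*

Here $\bigoplus$ is the Minkowski sum. Part 2 is a converse of Zhang's Lemma 4 with one set $U$ and no duplicated states. Its set is assembled from infinitely many freely chosen pieces, and we do not claim that a finite MDP generates it.

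## 6. Conclusion

One finite MDP can replace the whole family of decision problems in Blackwell's theorem. For $n\ge3$ this requires an infinite horizon, and the least number of states is $2n-1$.

Two questions remain open. For strictly positive sensors, the least number of states lies between $n$ and $n+2$, and we have not determined it. Also, our construction uses exact ties and can produce extremely small gaps between frontiers, so it is not a numerical procedure. It would be useful to know how large a gap a fixed testbed can guarantee for a given violation of the informativeness order.

## Appendix. Proofs of Lemmas and Theorems

**Proof of Lemma 1.** Every move satisfies $|c_a(\xi)|\le d^2\|\xi\|$ and $\|F_a\xi\|\le4d^2\|\xi\|$. Because $4d^2\rho\le1/2$, the total reward of any move sequence from $\xi$ is at most $2d^2\|\xi\|$ in absolute value.

(1) *Normalization.* Write $f=\max_{1\le h\le M}u_h$, where

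$$u_h(x)=c_{h0}\,y(x)+\sum_{i=1}^{n-1}c_{hi}\,w_i(x).$$

Since $\varepsilon$ is arbitrary, we may multiply $f$ by a positive number and add a linear function. We may therefore assume that $\max_hc_{hi}-\min_hc_{hi}\le1/L$ for every $i$, that $\min_hc_{hi}=1$ for $0\le i<k$, and that $\min_hc_{hi}=0$ for $i\ge k$.

For $x\ge0$ we then have $u_h(x)\ge y(x)-z(x)/L$. Also $f(e_i)=0$ for $i>k$. Hence $f\ge0$ on $\mathcal D_L$.

(2) *The word.* We write a word of $M$ blocks, where block $h$ has the form

$$\text{prefix}_h,\ \mathrm{OFFER},\ \text{suffix}_h,\ \mathrm{PAY}.$$

Prefixes consist of letters SCALE$(+1,1,\cdot)$ and suffixes of letters SCALE$(-1,\cdot,\cdot)$. Within each prefix or suffix, all factors $1/3$ precede all factors $2$. The numbers $2^a3^{-b}$ with integers $a,b\ge0$ are dense in $[0,\infty)$, because $\log2/\log3$ is irrational.

First choose the prefixes in increasing order of $h$. Make the product $\mu_h$ of all factors in prefixes $1,\dots,h$ close to $c_{h1}/c_{h0}\in[1/2,2]$, and at most $3$.

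Next choose the suffixes in decreasing order of $h$. Let $t_h$ be the position of the PAY letter of block $h$, counting from $0$, and put $\delta_h=\rho^{t_M-t_h}/3$. The exponent is the total length of the later blocks, so $\delta_h$ is known when suffix $h$ is chosen. Let $\alpha_{hi}$ be the product of the factors for coordinate $i$ in this suffix. Make $\alpha_{h1}/\delta_h$ close to $c_{h0}$, and $\alpha_{hi}/\delta_h$ close to $c_{hi}$ for $i\ge2$.

With sufficiently accurate choices, $\alpha_{hi}\le1$ for all $i$, $\alpha_{hi}\le1/L$ for $i\ge k$, and the linear function

$$\tilde u_h=\delta_h^{-1}\Big[\alpha_{h1}(\mu_hw_1+y)+\sum_{i\ge2}\alpha_{hi}w_i\Big]$$

satisfies $|\tilde u_h(x)-u_h(x)|\le\varepsilon\|x\|$.

Extend the word by zeros to a sequence $j_0,j_1,\dots$, and put

$$p_t=\sum_{s\ge0}j_{t+s}(4d)^{-s},\qquad p=p_0.$$

Then $j_t\le p_t\le j_t+1/4$ and $p_{t+1}=4d(p_t-j_t)$.

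(3) *Faithful sequences.* A move sequence is *faithful* if it plays $(+1,j_t)$ forever, or if it plays $(+1,j_t)$ until some OFFER letter, plays ACCEPT there, and plays $(-1,j_t)$ afterward. There are $M+1$ faithful sequences.

Fix $x\ge0$ and write $y=y(x)$. Along a faithful sequence from $\xi(x,p)$, we have $(y_t,q_t)=\sigma_ty\,(1,p_t)$, where $\sigma_t=-1$ after acceptance and $\sigma_t=+1$ otherwise. The score at time $t$ is $y(d^2+2j_tp_t-j_t^2)$ under either sign. Thus all faithful sequences have the same total score, a linear function $\psi(x)$.

Accepting in block $h$ gives the total discounted bonus $\lambda\tilde u_h(x)$, where $\lambda=\rho^{t_M}/120$. It is paid at time $t_h$, after which $w=0$. Never accepting gives no bonus. The best faithful sequence therefore earns

$$\psi(x)+\lambda\max\{0,\tilde u_1(x),\dots,\tilde u_M(x)\}.\tag{5}$$

(4) *Optimality.* Let $x\in\mathcal D_L$. Write $x=x^\circ+x^\bullet$, where $x^\circ$ retains the first $k$ coordinates. The reward of a fixed move sequence is the sum of its rewards from $\xi(x^\circ,p)$ and from $\xi(x^\bullet,p)$.

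From $\xi(x^\bullet,p)$, every sequence keeps $y_t=q_t=0$ and $w_t\le0$, so every reward is nonpositive. If $y=0$, never accepting is therefore optimal, and (5) equals $\Phi(\xi(x,p))$.

Now let $y>0$, so that $z(x)\le Ly$. Consider a sequence that first departs from faithful play at time $t$. Compare it with a faithful sequence having the same earlier moves. There are four contributions to the difference.

*Score at time $t$.* A move $(\sigma_t,j)$ scores $y\big(d^2+p_t^2-(p_t-j)^2\big)$. A wrong letter has $|p_t-j|\ge3/4$, and the correct one has $|p_t-j|\le1/4$. A move with the wrong sign scores at most $0$, whereas the faithful score is at least $d^2y$. An unfaithful ACCEPT scores as one of these wrong moves. The departure therefore loses at least $\rho^ty/2$.

*Bonus at time $t$ from $x^\circ$.* Along faithful play from $\xi(x^\circ,p)$, the order of the factors and the bounds $\mu_h\le3$ and $\alpha_{hi}\le1$ give $\|w_t\|\le4y$. The two discounted bonuses differ by at most $\rho^ty/5$.

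*Later rewards from $x^\circ$.* At time $t$, we have $\|\xi_t\|\le(d+5)y\le2dy$. For either sequence, the later rewards total at most $\rho^{t+1}\cdot2d^2\cdot4d^2\cdot2dy\le\rho^ty/8$ in absolute value. They differ by at most $\rho^ty/4$.

*Rewards from $x^\bullet$ from time $t$ onward.* The departing sequence earns at most $0$. The faithful sequence receives at most one nonzero bonus, and earns at least $-\rho^tz(x)/(40L)\ge-\rho^ty/40$.

Because $1/5+1/4+1/40<1/2$, the faithful sequence is strictly better. Hence (5) equals $\Phi(\xi(x,p))$ on $\mathcal D_L$. The lemma follows because $f=\max(0,f)$ there. □

**Proof of Lemma 2.** Let $K_0>0$ bound the absolute one-period rewards of the work actions. Take $K_1>4K_0/(1-\beta)$ and $K_2>4K_1/(1-\beta)$. Define two sets of beliefs:

$$\Pi_1=\{b:b(1^1)\le1/4,\ b(2^1)\le b(2^0)\},\qquad\Pi_2=\{b:b(1^1)\ge1-1/(8n)\}.$$

Every posterior after LOOK satisfies $b(i^0)\ge3b(i^1)$ for $i\le k$, and so lies in $\Pi_1$. Every belief after another action lies in $\Pi_2$. Using only work actions shows that $V^R\ge-K_0/(1-\beta)$ at every belief.

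On $\Pi_1\cup\Pi_2$, LOOK earns at most $-K_2/2$ and the other actions earn at most $K_1$. Thus $V^R\le K_1/(1-\beta)$ there, and LOOK is strictly suboptimal there.

From $\Pi_2$, an optimal policy therefore remains in $\Pi_2$, where LOAD earns at most $-K_1/2$. It follows that $V^R\le K_0/(1-\beta)$ on $\Pi_2$, and that LOAD is strictly suboptimal there. Only work actions remain, and (3) gives

$$V^R(b)=\Phi(Db),\qquad b\in\Pi_2.$$

On $\Pi_1$, starting with LOAD is worth at least $K_1/2-K_0/(1-\beta)$, and starting with a work action is worth at most $K_0/(1-\beta)$. So LOAD is optimal on $\Pi_1$.

At $\pi_p$, LOOK earns at least $K_2$ immediately, and starting with another action is worth at most $K_1/(1-\beta)$. So LOOK is optimal at $\pi_p$.

After LOOK and signal $\theta$, the unnormalized posterior $b_\theta$ has mass $r_{i\theta}/n$ on label $i$. For $i\le k$, a fraction $\chi/4$ of that mass is on $i^1$. Since $16d(\chi/4)-3d=p$, we have $G_0b_\theta=\xi(r_\theta,p)/n$.

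The expected rewards of LOOK and LOAD do not depend on $R$, because $\sum_\theta b_\theta$ does not. By (3) and homogeneity, the remaining reward is $\beta^2\gamma\sum_\theta\Phi(G_0b_\theta)$. This proves (4). □

**Proof of Theorem 2.** If $R\succeq\tilde R$, the inequalities follow from Zhang (2010, Theorem 6). Otherwise, (2) gives a menu function $f$ with

$$\delta=\sum_\theta f(\tilde r_\theta)-\sum_\theta f(r_\theta)>0.$$

Because $k=n-1$, a column with $y=0$ is a multiple of $e_n$. Hence all columns of both sensors lie in $\mathcal D_L$ for some $L$.

Apply Lemma 1 with $\varepsilon<\delta/(2n)$. The columns of each sensor sum to $e$, and their norms sum to $n$. The terms involving $\psi$ therefore cancel in (4), and

$$V^{\tilde R}(\pi_p)-V^R(\pi_p)\ge\frac{\beta\rho\lambda}{n}(\delta-2n\varepsilon)>0.\qquad\square$$

**Proof of Theorem 3.** Take $k=n-1$, and let the actions be the $8n-3$ moves. Use three disjoint groups of states, for a total of $(n+2)+(2n-1)+2(8n-3)=19n-5$.

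The first group has $n+2$ *work states*, all with label $1$. Choose a positive belief $b^*$ on them, and choose $E$, $D$, and $\gamma$ as in §3.2, omitting the conditions that involve $1^1$. On these states, action $a$ operates as the work action for move $a$.

The second group has the $2n-1$ states $i^0$ and $i^1$. From these states, every action earns $0$ and moves to the work states by (3) with $G=G_0$.

The third group has two *start states* $a^0,a^1$ for each action $a$, with arbitrary labels. From $a^0$, every action leads to the distribution that the LOOK transition produces from $\pi_0$. From $a^1$, every action leads to the one it produces from $\pi_d$. In these two states, action $a$ earns a constant greater than $2K_0/(1-\beta)$ and the other actions earn $0$. Here $K_0$ again bounds the work rewards.

Start with mass $1-p/d$ on $a^0$ and $p/d$ on $a^1$. The optimal first action is $a$. All signals after the first are uninformative, because all work states have the same label. The value is thus given by (4), with $R^a$ in place of $R$ and a different sensor-independent term. The proof of Theorem 2 shows that dominance implies $R^a\succeq\tilde R^a$. The other direction is Zhang's theorem. □

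**Proof of Lemma 3.** Suppose that the closed convex cone generated by the test traces is smaller than $\mathcal C(S)$. By separation, there is $\nu\in\mathbb R^S$ such that $\sum_v\nu_v\hat f(v)$ is nonnegative for every test function and negative for some menu function $f^*$.

Traces vanish at the unit vectors, so we may adjust $\nu$ there to obtain $\sum_v\nu_vv=0$. The same inequalities then hold without hats.

For small $\varepsilon>0$, the columns $(\omega_v+\varepsilon\nu_v)Jv$ form a sensor $R$ in the stated class. Applying (2) to $f^*\circ J^{-1}$ shows that $R\not\succeq\tilde R$. However, for all $b\ge0$ and all $t$,

$$\sum_\theta V_t^{\tilde R}(b*r_\theta)-\sum_\theta V_t^{\tilde R}(b*\tilde r_\theta)=\varepsilon\sum_v\nu_vf_{t,b}(v)\ge0.$$

Thus the operator (1) for $R$, applied to $V^{\tilde R}_{t+1}$, gives at least $V_t^{\tilde R}$. This operator is monotone. Backward induction for $T<\infty$, or convergence of value iteration for $T=\infty$, yields $V_t^R\ge V_t^{\tilde R}$. This contradicts completeness.

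For the last assertion, scale the nonzero test traces so that their entries sum to $-1$, and let $Y$ be the closure of the resulting set. The set $Y$ is compact, and its convex hull is a base of $\mathcal C(S)$. Every extreme point of this convex hull belongs to $Y$. □

**Proof of Lemma 4.** Let $f$ be the rigid function. Its trace is nonzero, because $f$ is not affine on $\Delta$ and $S$ contains all vertices of its cells. Suppose that $\hat f=\hat g+\hat h$ on $S$, for menu functions $g$ and $h$.

In a cell of $f$, write an interior point $v\in S$ as a convex combination of all the vertices, with positive weights. Jensen's inequality for this combination is an equality for $f$, and hence for $g$ and $h$. An affine function supporting $g$ at $v$ therefore equals $g$ at every vertex. By convexity, it equals $g$ on the whole cell.

Across an interior edge, the difference between the two affine pieces of $g$ vanishes on the edge. It is thus a multiple of the corresponding difference for $f$. Around an interior vertex, the three differences for $f$ sum to zero and span a two-dimensional space. Those for $g$ also sum to zero, so the three multipliers are equal.

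By connectedness, all multipliers have a common value $\kappa$. Then $g-\kappa f$ is affine on $\Delta$, and $\hat g=\kappa\hat f$ on $S$. □

**Proof of Theorem 4.** Fix the testbed and put $N=|X|$. Take $J=(I+ee')/(n+1)$, so that the sensors in Lemma 3 are strictly positive. Let $m=|S|$ be at least the number of signals of every nonsensing action.

(1) *The test traces have polynomially many generators.* Suppose that $V^{\tilde R}_{t+1}$ is a maximum of $z_{t+1}$ linear functions. For each action, the expression in braces in (1) is convex, and is linear on each region of an arrangement of at most $mz_{t+1}^2$ hyperplanes in $\mathbb R^N$. Therefore

$$z_t\le|A|\,(mz_{t+1}^2+1)^N,\qquad z_{T+1}=1.$$

Each $z_t$ is bounded by a polynomial in $m$ that depends only on the testbed.

The map from $b$ to the trace of $f_{t,b}$ is linear on each closed region of an arrangement of at most $mz_t^2+N$ hyperplanes through the origin, including the coordinate hyperplanes. These regions are pointed cones. Those in $\mathbb R_+^N$ have altogether at most $(mz_t^2+N)^{N-1}$ extreme rays. Hence the cone generated by all test traces is closed and has polynomially many extreme rays.

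(2) *The cone $\mathcal C(S)$ can have more.* Choose affine coordinates $\zeta\in\mathbb R^2$ in which $\Delta$ contains the disk of radius $3$ about the origin. Affine functions of $\zeta$ correspond to linear functions of $(x_1,x_2,x_3)$. For $M\ge3$, take equally spaced unit vectors $a_1,\dots,a_M$ and put

$$F(\zeta)=\max\{0,\ a_1'\zeta-1,\ \dots,\ a_M'\zeta-1\}.$$

Its cells are a regular $M$-gon and $M$ surrounding polygons, so $F$ is rigid.

At vertex $h$ of the $M$-gon, let $\psi_h$ be the average of the three active affine functions. Then $\psi_h\le F$, with equality only at that vertex. For small $\delta>0$ and $H\subset\{1,\dots,M\}$, let $F_H$ be the maximum of $F$ and the functions $\psi_h+\delta$, $h\in H$. This replaces each vertex in $H$ by a small triangle with one corner on each incident edge. Every $F_H$ is therefore rigid.

Draw the sides of $\Delta$ and all lines on which two of these $2M+1$ affine functions agree. Let $S$ consist of the unit vectors, the vertices of this arrangement in $\Delta$, and one interior point of each of its regions in $\Delta$. Then $M\le|S|=O(M^4)$, and $S$ resolves every $F_H$.

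If two traces were proportional, the corresponding functions $\hat F_H$ would be proportional on $\Delta$, because both are affine on every region. They would then have the same cells and the same set $H$. By Lemma 4, $\mathcal C(S)$ has at least $2^M$ extreme rays. For large $M$ this exceeds the bound in part (1), so Lemma 3 rules out completeness. □

**Proof of Theorem 5.** Suppose that the testbed is complete and that labels $1$ and $2$ are single. Take $J=I$ and

$$f_1(x)=-\min(2x_1,\,x_2),\qquad f_2(x)=-\min(4x_1,\,2x_2,\,x_1+x_2+x_3).$$

The first has two cells. The second has three cells, which meet at the interior point $(1,2,1)/4$. Both are rigid and vanish at the unit vectors. Let $S$ resolve both and contain $(e_1+he_2)/(1+h)$ for $h=1,2,3$.

Call $\big(-\hat f(e_1+he_2)\big)_{h=1,2,3}$ the *profile* of $f$. By homogeneity, it is a linear function of the trace. The profiles of $f_1$ and $f_2$ are $(1,2,2)$ and $(2,3,4)$. By Lemmas 3 and 4, each is a limit of positive multiples of profiles of test functions.

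Let $\delta_1,\delta_2$ be the unit vectors of the two states with labels $1,2$. Write $V=V^{\tilde R}$ and

$$\phi(\tau)=V(\delta_1)+\tau V(\delta_2)-V(\delta_1+\tau\delta_2),\qquad\tau\ge0.$$

This function is concave and nonnegative, and hence nondecreasing. Because continuation-value vectors are bounded, $\phi(\tau)\le C\min(1,\tau)$ for some constant $C$.

If $b$ has masses $b_1,b_2>0$ on these two states, its test function has profile $b_1\big(\phi(\tau),\phi(2\tau),\phi(3\tau)\big)$, where $\tau=b_2/b_1$. If $b_1b_2=0$, the profile is zero. In particular, $\phi$ cannot vanish identically.

It follows that $\phi>0$ on $(0,\infty)$, that $\phi(\tau)/\tau$ has a finite positive limit at $0$, and that $\phi$ has a finite positive limit at infinity. Every nonzero limit of positive multiples of test profiles is therefore proportional to

$$(1,2,3),\qquad(1,1,1),\qquad\text{or}\qquad\big(\phi(\tau),\phi(2\tau),\phi(3\tau)\big)\ \text{ for some }\tau>0.$$

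The profile $(1,2,2)$ must be of the third kind, say with $\tau=\tau_0$. Concavity, monotonicity, and $\phi(0)=0$ then force $\phi$ to be linear on $[0,2\tau_0]$ and constant afterward. Consequently, in each of the triples above, if the third entry exceeds the second, then the second is twice the first. The profile $(2,3,4)$ violates this. □

**Proof of Theorem 6.** (1) Use §3.2 with $k=2$ and $|X|=n+2$. The columns of two strictly positive sensors lie in $\mathcal D_L$ for some $L$, so the proof of Theorem 2 applies.

(2) List the menu functions with rational coefficients as $f_1,f_2,\dots$, each appearing infinitely often. We choose positive diagonal matrices $\Lambda_j$ and numbers $\varepsilon_j>0$ inductively, and put $h_j(x)=\varepsilon_jf_j(\Lambda_j^{-1}x)$.

Take $\Lambda_j=\operatorname{diag}(\tau,\tau^2,\dots,\tau^n)$. For large $\tau$, any fixed nonzero linear function has constant sign on $\Lambda_j[1/j,1]^n$. We can therefore make $h_1+\dots+h_{j-1}$ linear on that set. Then choose $\varepsilon_j$ so small that, for all $x$ and all $i<j$,

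$$|h_j(x)|\le2^{-j}\|x\|,\qquad|h_j(\Lambda_ix)|\le2^{-j}\varepsilon_i\|x\|.$$

The sum $h=\sum_jh_j$ is finite and sublinear, so it is the support function of a compact convex set $U$. On $[1/j,1]^n$, the function $h(\Lambda_jx)$ differs from a linear function plus $\varepsilon_jf_j(x)$ by at most $2^{-j}\varepsilon_j\|x\|$.

The support function of $\bigoplus_\theta R(\theta)U$ in direction $\Lambda_je$ is $\sum_\theta h(\Lambda_jr_\theta)$. If $R\not\succeq\tilde R$, some rational menu function violates (2) by a margin $\delta>0$. Choose an index $j$ of this function so large that all entries of both sensors are at least $1/j$ and $2n2^{-j}<\delta$. Dominance then fails in direction $\Lambda_je$. The other implication is Zhang (2010, Lemma 4). □
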